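# How Much Causal Knowledge Do Good Incentives Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

People respond to a published classifier, and a decision-maker would like that response to improve their true label. Miller, Milli, and Hardt showed that deciding whether this is possible is as hard as orienting the edges of a causal graph. Their reduction chooses a cost that freezes all features but one, and it relies on being told when improvement is impossible. We ask how much causal knowledge is needed when the cost is fixed and improvement is known to be possible. Throughout, there are $n$ real features with a positive density, a binary label, and no hidden confounding.

For every continuous cost under which individuals move only a bounded distance, we construct at least $2^{n-1}/n$ causal models with the same observational distribution. Each admits improvement, yet any classifier, even a randomly drawn one, incentivizes improvement in at most $2n$ of them. Conversely, for costs given by a norm, knowing the parents of the label suffices to draw a classifier that improves it in expectation, whenever the label depends on those parents. For norm costs with bounded moves, the worst-case requirement is therefore between $n-2\log_2 n-3$ and $n$ bits. The hard models are discontinuous and unfaithful. The hardness extends to smooth, faithful models if improvement must exceed an arbitrarily small margin.

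## 1 Introduction

An insurer that rewards daily step counts hopes for healthier customers. A university that rewards advanced coursework hopes for better prepared students. Whether such hopes are met depends on whether the rewarded features cause the outcome or merely reflect it.

Miller, Milli, and Hardt (2019, 2020) turned this observation into a theorem. They modeled adaptation as an intervention in a causal model and showed that an oracle for designing good incentives can orient the edges of a causal graph. The result is often summarized by saying that incentive design amounts to identifying the causal model (Podimata, 2025).

Their reduction leaves open the situation that a decision-maker usually faces. It selects a new cost function for each edge, so that only one feature can move, whereas a decision-maker must take costs as given. It also extracts its information from the oracle's verdict on whether improvement is possible. An insurer that already believes health can be improved needs no such verdict. It needs one rule that helps, however slightly. It is conceivable that, under an ordinary cost such as Euclidean distance, a cautious rule could hedge across all plausible graphs and help a little in each.

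**The causes can be unavoidable.** Our main result, Theorem 5.1, rules out such hedging in the worst case. Fix any continuous cost under which moves are bounded. We construct a single distribution, with a binary label, that is generated by exponentially many causal models in which the label has different parents. Every one of these models admits improvement, but a classifier can improve at most $2n$ of them. A successful classifier thus identifies the causes of the label up to a short list, which can be read off from the way individuals move.

**The causes are enough.** For costs given by a norm, and without hidden confounding, the parents of the label are all that a decision-maker who may randomize needs to know (Theorem 4.1). The other edges and the structural equations can remain unknown. For norm costs with bounded moves, the two results determine the worst-case amount of causal knowledge up to a logarithmic additive term. If every move is affordable, the requirement drops to zero.

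**The scope of the hardness.** The main construction is discontinuous, is unfaithful, and divides each feature into very many intervals. Section 6 examines these properties.

- If individuals hold their unchanged features fixed, faithful models with a constant number of intervals per feature already require $\Omega(n)$ bits.
- If improvement must exceed an arbitrarily small margin, the hardness holds for smooth, faithful models.
- Some margin is needed for those smooth models. For strictly convex norms, under Lipschitz and non-degeneracy conditions, a positive but possibly tiny improvement can be had without causal knowledge.

## 2 Causal background

We consider structural causal models (Pearl, 2009) whose endogenous variables are features $X\in\mathbb R^n$ and a label $Y\in\{0,1\}$. All models are *Markovian*: the graph is acyclic and the noise variables are independent. We write $P$ for the law of $(X,Y)$, and we assume that $X$ has a density that is positive almost everywhere. A model is *faithful* if $P$ has no conditional independences beyond those implied by its graph.

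Let $S\subseteq[n]$ index the parents of $Y$, so that $Y=g(X_S,U)$ for a noise variable $U$. Define

$$r(x)=\mathbb P\{Y=1\mid X=x\},\qquad m(x)=\mathbb P\{g(x_S,U)=1\}.$$

The function $r$ is what a predictor estimates, while $m$ describes interventions. Since $U$ is independent of $X_S$, we have $m(X)=\mathbb E[Y\mid X_S]$. A model is *responsive* if $m$ is not almost everywhere constant. It is a *threshold model* if $U$ is uniform on $[0,1]$ and $Y=\mathbb I[U\le m(X)]$.

An individual's features can carry information about $U$ through the descendants of $Y$. The following lemma accounts for this.

**Lemma 2.1.** *Suppose an individual with features $x$ has the parents of her label set to $x'_S$. Let $p_{ab}=\mathbb P\{g(x_S,U)=a,\ g(x'_S,U)=b\}$. The expected change in her label is*

$$\frac{1-r(x)}{1-m(x)}\,p_{01}-\frac{r(x)}{m(x)}\,p_{10}\;=\;m(x')-m(x)+\kappa\,\big(m(x)-r(x)\big),$$

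*where $\kappa$ depends only on $(x_S,x'_S)$ and $|m(x')-m(x)|\le\kappa\le2$. Terms with a zero denominator are read as zero.*

*Proof.* The non-descendants of $Y$ are independent of $U$, and the descendants depend on $U$ only through $Y$. Hence, given $X=x$ and $Y=y$, the law of $U$ is its prior conditioned on $g(x_S,U)=y$. This gives the left side. For the right side, use $p_{01}-p_{10}=m(x')-m(x)$ and put $\kappa=p_{01}/(1-m(x))+p_{10}/m(x)$. Each of these two fractions lies between its numerator and $1$. □

In a threshold model, $p_{01}$ and $p_{10}$ are the positive and negative parts of $m(x')-m(x)$.

## 3 A framework for measuring causal knowledge

### 3.1 The agent model

A classifier is a map $f:\mathbb R^n\to\{0,1\}$. A cost is a function $c(x,x')\ge0$ with $c(x,x)=0$. An individual at $x$ chooses a maximizer $x'$ of $f(x')-c(x,x')$. She stays put unless moving is strictly better, and other ties are broken by a fixed measurable rule. We consider classifiers for which best responses exist.

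**Definition 3.1.** A cost has *bounded reach* if there is an $R>0$ such that $c(x,x')\ge1$ whenever $\|x'-x\|_\infty>R$. A *norm cost* has the form $c(x,x')=\psi(\|x'-x\|)$, where $\|\cdot\|$ is a norm and $\psi$ is continuous and strictly increasing with $\psi(0)=0$. Its *reach* is $\rho=\sup\{t:\psi(t)<1\}$.

Norm costs with $\rho<\infty$ have bounded reach. They include the Euclidean, weighted $\ell_1$, and positive definite quadratic costs.

A *lottery* is a random classifier that is drawn independently of the population and then published. A single classifier is a special case. We write $X'$ for the features that an individual chooses. The law of $(X,X')$ depends on the causal model only through $P$.

### 3.2 Improvement

There are two natural ways to turn a choice into an intervention. Under the *propagating* convention of Miller et al. (2019), only the features with $X'_j\ne X_j$ are intervened on, and the others follow their structural equations. Under the *holding* convention, all features are set to $X'$. In both cases the noise variables are unchanged, and $Y'$ denotes the resulting label. Our results apply to both conventions unless we say otherwise.

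**Definition 3.2.** The *improvement* of a lottery is $I=\mathbb E[Y'-Y]$. The lottery *incentivizes improvement* if $I>0$.

### 3.3 Causal advice

We give the decision-maker $P$ and $c$, and count how much more it must be told.

**Definition 3.3.** In a *$B$-bit advice scheme*, an advisor who knows the causal model sends $B$ bits. The decision-maker then chooses a lottery from $P$, $c$, and the message. The two may share randomness. The scheme is *successful* if, in every responsive model, the chosen lottery incentivizes improvement with probability at least $1/2$.

The message may summarize domain expertise, experiments, or any other information about the model.

## 4 Knowing the causes is enough

Suppose the insurer knows which features directly affect health. It can then pick a healthy customer at random and reward anyone who matches that customer on those features.

For a norm on $\mathbb R^n$ and $a\in\mathbb R^S$, let $\|a\|_S=\min\{\|v\|:v_S=a\}$. Let $\mu=\mathbb E[Y]$, and let $\tilde X$ be an independent copy of $X$.

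**Theorem 4.1.** *Consider a norm cost of reach $\rho$ and a responsive model in which $Y$ has parents $S$.*

1. *Draw $Z$ from the law of $X_S$ given $Y=1$, and accept exactly those $x$ with $x_S=Z$. This lottery has*
$$I=\frac1{2\mu}\,\mathbb E\Big[\big(m(\tilde X)-m(X)\big)^2\,\mathbb I\big[\|\tilde X_S-X_S\|_S<\rho\big]\Big]>0.$$
2. *If $\rho=\infty$, draw $Z$ from the law of $X$ given $Y=1$, and accept only $Z$. This lottery does not depend on $S$ and has $I=\operatorname{Var}(m(X))/\mu>0$.*

*Proof.* In the first lottery, an individual moves exactly when $\|Z-X_S\|_S<\rho$. Almost surely $Z_j\ne X_j$ for all $j\in S$, so under either convention a mover has all parents set to $Z$. The noise $U$ is independent of $(X_S,Z)$, and $Z$ has density $m/\mu$ relative to the law of $X_S$. Therefore

$$I=\frac1\mu\,\mathbb E\Big[m(\tilde X)\big(m(\tilde X)-m(X)\big)\,\mathbb I\big[\|\tilde X_S-X_S\|_S<\rho\big]\Big].$$

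Exchanging $X$ and $\tilde X$ and averaging gives the formula. If it were zero, $m$ would be almost everywhere constant on every sufficiently small ball, and hence on $\mathbb R^n$.

In the second lottery everyone moves, and $Z_S$ has the law of $X_S$ given $Y=1$. The same computation applies without the indicator. □

## 5 Giving good incentives can be as hard as finding the causes

We now show that, when reach is bounded, little less than the parent set will do in the worst case.

Let $n\ge3$. Let $\mathcal S$ be the family of sets consisting of the index $n$ and $\lceil (n-1)/2\rceil$ other indices. Its size is $N\ge2^{n-1}/n$.

**Theorem 5.1.** *For every continuous cost with bounded reach, there are responsive threshold models $(M_S)_{S\in\mathcal S}$ with a common distribution $P$, in which $Y$ has parents $S$, such that the following hold.*

1. *In each $M_S$, some classifier incentivizes improvement.*
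2. *For every lottery there is a list of at most $2n$ sets, determined by the law of $(X,X')$, such that $I\le0$ in $M_S$ for every $S$ not on the list.*
3. *A lottery that incentivizes improvement in one of the models has $I<0$ in at least $N/2-2n$ of them.*

**Corollary 5.1.** *For a norm cost of finite reach, there is a successful advice scheme with $n$ bits, and every successful scheme uses at least $n-2\log_2n-3$ bits. For a norm cost of infinite reach, no advice is needed.*

*Proof.* The upper bounds are Theorem 4.1. For the lower bound, fix the randomness of a $B$-bit scheme. On the distribution $P$ it can output at most $2^B$ lotteries, so it succeeds in at most $2n\,2^B$ of the models $M_S$. Averaging over the randomness gives $2n\,2^B\ge N/2\ge2^{n-2}/n$. □

The idea behind Theorem 5.1 is to give each candidate set $S$ a checksum of its features. Most individuals pass every check. Those who fail exactly one check are the only ones whose label can be negative, and so the only ones who can improve. A move that repairs the failed check, however, breaks the check of every other set containing a feature that moved. What helps under one candidate model then hurts under many others.

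### 5.1 From conflicting effects to a short list

We first isolate the counting argument. Suppose that models $(M_S)$, indexed by some family of subsets of $[n]$, share a distribution. Suppose also that we are given the following data, none of which depends on the model:

- a partition of each feature's range into intervals, whose products we call *cells*;
- a *type* for some of the cells, which is a member of the family;
- a class of moves $(x,x')$ that are called *direct*.

An individual has the type, if any, of her initial cell. A move *touches* $S$ if it is direct and changes the interval of some feature in $S$.

**Lemma 5.1.** *Suppose there is an $\ell>0$ such that, in each $M_S$, the expected label change from any move of cost less than $1$ is at most*

$$\begin{cases}3\ell/2&\text{if the move touches }S\text{ and the individual has type }S,\\ -\ell&\text{if the move touches }S\text{ and the individual has a type }T\ne S,\\ 0&\text{otherwise.}\end{cases}$$

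*Then part 2 of Theorem 5.1 holds. Moreover, if a lottery has $I>0$ in some model, there is a feature $j$ such that $I<0$ in $M_S$ for every unlisted $S\ni j$.*

*Proof.* Let $E_{T,j}$ be the event that the individual has type $T$, her move is direct, and $j$ is the smallest index in $T$ whose interval changes. These events are disjoint. Put $w_{T,j}=\mathbb P(E_{T,j})$ and $w_j=\sum_Tw_{T,j}$.

List $S$ if $w_{S,j}>w_j/3$ for some $j$. Each feature contributes at most two sets, so the list has at most $2n$ members.

The event that an individual of type $S$ touches $S$ is $\bigcup_{j\in S}E_{S,j}$. For $j\in S$ and $T\ne S$, every move in $E_{T,j}$ also touches $S$. Thus, in $M_S$,

$$I\le\ell\sum_{j\in S}\Big(\tfrac32w_{S,j}-(w_j-w_{S,j})\Big).$$

If $S$ is unlisted, the right side is at most $-\frac\ell6\sum_{j\in S}w_j$. Finally, if $I>0$ in some model, the display shows that $w_j>0$ for some $j$. □

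### 5.2 The distribution

Cut each axis into the intervals $[uR,(u+1)R)$ for $u\in\mathbb Z$, with $R$ as in Definition 3.1. A move of cost less than $1$ changes each interval index by at most one.

**Checksums.** Let $q=4^{n+1}$ and $G=\mathbb Z_q^{\mathcal S}$. For each feature $j$, fix a surjection $s_j:\mathbb Z\to G$ such that

$$s_j(u+1)-s_j(u)\in\{4^j,\,4^j+1\}^{\mathcal S}\quad\text{for all }u.$$

Such a map exists. Differences of allowed steps include all unit vectors, so the steps generate $G$. Since $G$ is finite, a walk using these steps can visit every element.

Define the checksum of $S$ by

$$d_S(x)=\sum_{j\in S}s_j\big(\lfloor x_j/R\rfloor\big)_S\in\mathbb Z_q .$$

**Lemma 5.2.** *If $\|x'-x\|_\infty\le R$ and some feature in $S$ changes interval, then $d_S(x')\ne d_S(x)$.*

*Proof.* The difference is a nonempty signed sum of integers $a_j\in\{4^j,4^j+1\}$ with distinct indices $j$. For every $J$ we have $\sum_{j<J}(4^j+1)<4^J$. Hence the largest term cannot be cancelled, and the sum has absolute value less than $q$. □

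**Features.** Let $\chi(t)=\exp(-1/\sin^2(\pi t/R))$, with $\chi=0$ at multiples of $R$. For $\sigma\in G$, define a law $\nu_{j,\sigma}$ on $\mathbb R$ as follows. Choose an interval $u$ with $s_j(u)=\sigma$, using fixed positive weights, and then choose a point in it with density proportional to $\chi$. The particular choice of $\chi$ matters only in Section 6.2.

Let $\alpha=1/(10N)$. Generate $X$ in three steps.

1. Draw $\sigma_1,\dots,\sigma_{n-1}$ uniformly from $G$. For each $S\in\mathcal S$, draw $D_S\in\mathbb Z_q$ equal to $0$ with probability $1-\alpha$ and otherwise uniform on the nonzero residues. All these draws are independent.
2. Define $\sigma_n\in G$ by the equations $\sum_{j\in S}\sigma_{j,S}=D_S$ for $S\in\mathcal S$.
3. Draw the features $X_j\sim\nu_{j,\sigma_j}$ independently.

Then $X$ has a density that is positive almost everywhere, and $d_S(X)=D_S$.

**The label.** A cell has *type $T$* if $d_T$ is its only nonzero checksum. Set $r=3/4$ on cells that have a type, and $r=1$ on all other cells. This defines $P$.

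**Lemma 5.3.** *Given $D$ and $(\sigma_j)_{j\in S\setminus\{n\}}$, the residues $(\sigma_{n,T})_{T\ne S}$ are independent and uniform. Consequently $\mathbb E[Y\mid X_S]=m_S(X)$, where*

$$m_S(x)=\begin{cases}m_+:=1-\frac14(N-1)\alpha(1-\alpha)^{N-2}&\text{if }d_S(x)=0,\\[2pt] m_-:=1-\frac14(1-\alpha)^{N-1}&\text{if }d_S(x)\ne0.\end{cases}$$

*Moreover, $1-m_+\le\frac1{40}$ and $1-m_-\ge\frac9{40}$.*

*Proof.* The sets in $\mathcal S$ have equal size, so each $T\ne S$ contains an index $j\notin S$. The uniform residue $\sigma_{j,T}$ is independent of the conditioning variables. It appears in the equation for $\sigma_{n,T}$ and in no other equation. This proves the first claim.

It follows that the law of $X_S$ given $D$ depends only on $D_S$. Since $X_S$ determines $D_S$, conditioning on $X_S$ fixes $D_S$ and leaves the other checksums with their prior law. The formula now follows by computing the probability that exactly one checksum is nonzero. The bounds use $N\alpha=1/10$. □

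### 5.3 The causal models

The model $M_S$ has the following structural equations.

- Each $X_j$ with $j\in S\setminus\{n\}$ is a root, with its marginal law under $P$.
- The feature $X_n$ has these roots as parents. Its noise contains $D_S$ and independent uniform residues $(\sigma_{n,T})_{T\ne S}$. Its equation solves for $\sigma_{n,S}$ so that the checksum of $S$ equals $D_S$, and then samples from $\nu_{n,\sigma_n}$.
- The label is $Y=\mathbb I[U\le m_S(X)]$.
- The remaining features are drawn one at a time, each from its conditional law under $P$ given all earlier variables, including $Y$.

By Lemma 5.3, this is a responsive Markovian model with distribution $P$.

*Proof of Theorem 5.1.* Under the holding convention, call every move direct. Under the propagating convention, call a move direct if $x'_n\ne x_n$. We verify the hypothesis of Lemma 5.1 in $M_S$ with $\ell=\frac34(m_+-m_-)$.

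If the move is not direct, then $X_n$ is recomputed from the same noise. The checksum of $S$ is still $D_S$, so the label does not change.

If the move is direct, then $X_n$ is intervened on. The other parents of $Y$ are roots, so the parents end at $x'_S$. If the move does not touch $S$, the label again does not change. If it touches $S$, there are three cases.

- *The individual has no type.* Her label is already $1$, so it cannot increase.
- *She has type $S$.* Here $m_S(x)=m_-$ and $m_S(x')\le m_+$. By Lemma 2.1, the expected change is at most
$$\frac{m_+-m_-}{4(1-m_-)}\le\frac{10}9(m_+-m_-)<\frac32\ell .$$
- *She has type $T\ne S$.* Here $d_S(x)=0$, so $d_S(x')\ne0$ by Lemma 5.2. The expected change is
$$-\frac{3(m_+-m_-)}{4m_+}\le-\ell .$$

Lemma 5.1 now gives part 2. It also gives part 3, because every feature belongs to at least half of the sets in $\mathcal S$.

For part 1, pick $j\in S\setminus\{n\}$ and any interval indices $u_1,\dots,u_{n-1}$. Since $s_n$ is onto, we can choose $u_n$ so that the cell $u$ has $d_T=0$ for all $T\ne S$ and

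$$d_S=-\big(s_j(u_j+1)-s_j(u_j)\big)_S\ne0.$$

The cell $u$ has type $S$, and its neighbor $u+e_j$ has $d_S=0$. By continuity, there is a ball around the center of their common face within which all moves cost less than $1$. Take a point $z$ in this ball and in the interior of $u+e_j$, and accept only $z$.

Almost every mover changes all of her features and ends with $m_S=m_+$, so no label falls. The individuals of type $S$ in the ball have positive probability and a positive expected gain. Hence $I>0$. □

The proofs of parts 2 and 3 use little about behavior. They apply whenever moves are bounded and are chosen from the individual's features and independent randomness.

## 6 What the hardness depends on

### 6.1 Twenty bits per feature are enough

Each feature above encodes exponentially many residues. Under the holding convention, a linear lower bound survives with a constant number of intervals per feature. The models can also be made faithful, with graphs in a single Markov equivalence class.

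**Theorem 6.1.** *Let $n\ge60$ be a multiple of $30$, and let the cost be continuous with bounded reach. There are at least $1.2^{n/30}$ responsive threshold models, with a common distribution and distinct parent sets, that satisfy parts 1 and 2 of Theorem 5.1 under the holding convention. Each is faithful to a complete acyclic graph. The functions $r$ and $m$ are constant on the cells of a grid with $2^{20}$ intervals per axis.*

*Proof.* **The family.** Let $k=n/10$. Start with ten disjoint $k$-subsets of $[n]$, and add $k$-subsets while keeping all pairwise intersections smaller than $k/3$. A random $k$-subset meets a given one in at least $k/3$ elements with probability at most

$$\binom k{k/3}10^{-k/3}\le(3e/10)^{k/3}.$$

Since $1.2\cdot3e/10<1$, a union bound lets us continue until the family has $\max\{10,\lceil1.2^{k/3}\rceil\}\le2^k$ members.

**A code.** Let $Q=2^{19}$. There are at most $4^k$ pairs $(T,b)$ with $T$ in the family and $b\in\{0,1\}^T$. Give each pair a word $C(T,b)\in\{0,\dots,Q-1\}^n$, so that the words of distinct pairs agree in fewer than $k/3$ positions. Random words fail to do this with probability at most

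$$16^k\binom n{k/3}Q^{-k/3}\le\big(4096\cdot30e/Q\big)^{k/3}<1.$$

**Safe views.** Cut each axis into $2Q$ consecutive half-open intervals, indexed from $0$. The outer two are unbounded and the others have length $R$. The *$S$-view* of a cell is its vector of indices on $S$.

For a $T$-view $t$, let $\operatorname{ext}(T,t)$ be the cell that equals $t$ on $T$ and equals $2C(T,t\bmod2)$ outside $T$. Call an $S$-view *safe* if it is the $S$-view of $\operatorname{ext}(T,t)$ for some $T\ne S$ and some $t$.

Two safe $S$-views that differ by at most one in every coordinate are equal. To see this, let them come from $(T,t)$ and $(T',t')$. On $S\setminus(T\cup T')$, which has more than $k/3$ elements, both have even entries and so they agree. The two words are therefore the same, which gives $T=T'$ and $t\equiv t'\pmod2$. The views then have the same parity in every coordinate, and so they coincide.

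**The models.** A cell has type $T$ if $T$ is the only set whose view is unsafe. Put $r=3/4$ on cells with a type and $r=1$ elsewhere. Let $\lambda$ be the law on cells that is proportional to $\theta^{\#\text{unsafe views}}$, for a small $\theta>0$. Given the cell, draw the features independently, each from a fixed positive density on its interval. The model $M_S$ generates $X_S$, then $Y$ by a threshold equation, and then the other features, each from its conditional law given all earlier variables.

Among cells with a given $S$-view $t$, the heaviest are those whose other views are all safe, and $\operatorname{ext}(S,t)$ is one of them. As $\theta\to0$, therefore, $m_S$ tends to $1$ on safe views and to $3/4$ on unsafe views.

Call every move direct, and consider moves of cost less than $1$. An individual with no type cannot gain, and a move that does not touch $S$ has no effect in $M_S$. An individual of type $S$ gains at most $1-r=1/4$. An individual of another type who touches $S$ goes from a safe view to an unsafe one, and by Lemma 2.1 her expected loss tends to $3/16$. Thus Lemma 5.1 applies with $\ell=1/6$ for small $\theta$.

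For part 1, take a safe $S$-view $t'$ and change one index by one, obtaining an unsafe view $t$. The cell $\operatorname{ext}(S,t)$ has type $S$ and shares a face with a cell whose $S$-view is $t'$. Accept a single point of the latter cell near this face, as before. Every mover starts from the view $t'$ or from an unsafe view, so no label falls and $I>0$.

**Faithfulness.** These conclusions persist under small perturbations of $\lambda$. A conditional independence between two of the variables is equivalent to the same statement for interval indices, which is a system of polynomial equations in $\lambda$. No such system holds identically:

- For features $i$ and $j$, put all the mass on two cells that differ exactly in those coordinates. The two features are then dependent given any other features, and remain so given $Y=1$.
- For feature $i$ and the label, put all the mass on two cells that differ only in coordinate $i$ and have different values of $r$. To find them, choose $S\ni i$ and $T\not\ni i$ among the ten initial sets, take a cell of type $T$, and shift its $i$th index by one. Both the $S$-view and the $T$-view are then unsafe.

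A generic small perturbation of $\lambda$ therefore has no conditional independences, and so is faithful to every complete acyclic graph. □

The convention matters here. Under the propagating convention and a Euclidean cost, suppose a faithful model has a root $X_j$ that is an ancestor of $Y$. A classifier that depends only on $x_j$ moves only that feature. Faithfulness makes $\mathbb E[Y\mid X_j]$ nonconstant, and the proof of Theorem 4.1 applies with this function in place of $m$. Naming $j$ is then enough for *some* improvement. The next result shows that it need not be enough for more than a negligible amount.

### 6.2 Smooth models are hard up to any margin

**Theorem 6.2.** *Fix $n$ and a cost as in Theorem 5.1. There is a $v>0$ such that, for every $\eta>0$, there are threshold models $(\tilde M_S)_{S\in\mathcal S}$ with a common distribution, in which $Y$ has parents $S$, such that the following hold.*

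1. *Each model is faithful to a complete acyclic graph. The density of $X$ and the functions $r$ and $m$ are infinitely differentiable.*
2. *In each model, some classifier has $I\ge v$.*
3. *Every lottery has $I>\eta$ in at most $2n$ of the models.*

*Proof.* Let $\lambda_0$ be the law of $\sigma$ in Section 5.2, which is positive on $G^n$. Obtain $\tilde P$ from $P$ by drawing $\sigma$ from a nearby law $\lambda$ and replacing $r(x)$ by $r(x)\prod_j\chi(x_j)^h$, where $h>0$. Positions within intervals are independent of $\sigma$ and of one another. The new regression on $X_S$ is therefore

$$\tilde m_S(x)=\big(\mathbb E\,\chi(X_1)^h\big)^{n-|S|}\;m_S^\lambda(x)\prod_{j\in S}\chi(x_j)^h,$$

where $m_S^\lambda$ is the conditional mean under $\lambda$ of the original $r$ given $(\sigma_j)_{j\in S}$. Smoothness holds because $\chi$ and $\chi^h$ vanish to infinite order at the interval boundaries.

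For generic $\lambda$, the polynomial argument above shows that no two features are conditionally independent. On the event $Y=1$, the new factor does not affect the law of $\sigma$. The factor $\chi(x_i)^h$ makes $Y$ dependent on $X_i$ given any other features. So $\tilde P$ is faithful to every complete acyclic graph.

From now on, $o(1)$ refers to the limit $(\lambda,h)\to(\lambda_0,0)$. We have $\tilde P\to P$ in total variation and $\tilde m_S\le m_S+o(1)$ uniformly. Also $\tilde m_S\to m_S$ in the interior of every cell.

In $\tilde M_S$, generate the features in $S$ in increasing order. Each new conditional law is at least $1-o(1)$ times the old one, uniformly in the earlier features. We can thus realize it by an equation that tosses a private coin, uses the equation of $M_S$ with probability $1-o(1)$, and otherwise samples from the residual law. Set $Y=\mathbb I[U\le\tilde m_S(X)]$, and generate the remaining features from their conditional laws.

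Run $M_S$ and $\tilde M_S$ with the same noise for the old equations on $S$ and the same $U$. With probability $1-o(1)$, every coin selects the old equation and the initial labels agree. Since $\tilde P\to P$, the remaining features can also be coupled to agree with probability $1-o(1)$.

On this event, the individual makes the same move in both models, and the parents of her label end at the same values. Her new label can be larger in $\tilde M_S$ only if $U$ is within $o(1)$ of $m_+$ or $m_-$. Hence $\tilde I\le I+o(1)$, uniformly over lotteries, and part 3 follows from Theorem 5.1.

For the single-point classifier in the proof of that theorem, movers end at an interior point $z$, so $\tilde I\to I>0$. Take $v$ to be half the smallest of these $N$ limits. □

### 6.3 Without a margin, regular models allow hedging

The smooth models just constructed have Lipschitz $r$ and $m$, and $\nabla m\ne0$ almost everywhere. For such models the margin cannot be removed. The decision-maker can nudge likely failures in random directions and benefit from the last term in Lemma 2.1.

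**Theorem 6.3.** *Consider a norm cost whose norm is strictly convex, and a distribution $P$ for which $r$ is Lipschitz. There is a lottery, depending only on $P$ and the cost, that incentivizes improvement in every model with distribution $P$ whose function $m$ is Lipschitz and has nonzero gradient almost everywhere.*

*Proof.* Let $K$ be a centered cube whose interior contains the closed unit ball, and let $\varepsilon<\rho$. Tile $\mathbb R^n$ with translates of $\varepsilon K$, using a uniformly random shift. Draw $\tau$ uniformly from $[0,1]$. Reject the open $\varepsilon$-ball around each tile center $z$ with $r(z)<\tau$, and accept everything else. Call this lottery the *nudge*.

Write $X=z+\varepsilon W$, where $z$ is the center of the individual's tile. Then $W$ is uniform on $K$ and independent of the model's noise. By strict convexity, a rejected individual moves radially to the boundary of her ball. Her displacement is $\varepsilon A$, where $A=W/\|W\|-W$. Set $A=0$ when $\|W\|\ge1$.

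The vector $A$ is symmetric. When it is nonzero, all its coordinates are almost surely nonzero, so the two conventions agree. With $\Delta=m(X+\varepsilon A)-m(X)$, Lemma 2.1 gives

$$I_{\rm nudge}=\mathbb E\big[(1-r(z))\,\Delta\big]+\mathbb E\big[(1-r(z))\,\kappa\,(m(X)-r(X))\big].$$

Both integrands vanish when $A=0$. Otherwise $|r(z)-r(X)|\le\Lambda\varepsilon$, where $\Lambda$ is the Lipschitz constant of $r$.

The ratio $\Delta/\varepsilon$ is bounded and converges almost surely to $\nabla m(X)\cdot A$. Since $A$ has mean zero and is independent of $X$, the first term is $o(\varepsilon)$.

For the second term, condition on $(X_S,W)$, which fixes $\kappa$. Let $V=\operatorname{Var}(r(X)\mid X_S)$. Then $\mathbb E[(1-r(X))(m(X)-r(X))\mid X_S]=V$. By Cauchy–Schwarz and $|\Delta|\le\kappa\le2$, the second term is at least

$$\mathbb E\big[\kappa\,(V-\Lambda\varepsilon\sqrt V)\big]\;\ge\;\tfrac12\,\mathbb E\big[\kappa\,(V-\Lambda^2\varepsilon^2)\big]\;\ge\;\tfrac12\,\mathbb E\big[|\Delta|\,V\big]-\Lambda^2\varepsilon^2 .$$

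Therefore

$$I_{\rm nudge}\ge\varepsilon\Gamma_S-o(\varepsilon),\qquad\Gamma_S=\tfrac12\,\mathbb E\big[|\nabla m(X)\cdot A|\,V\big].$$

Because $m$ is the continuous version of $\mathbb E[Y\mid X_S]$, this bound depends on the model only through $P$ and $S$. There are finitely many sets $S$, so the error term is uniform over the models in question.

Since $\nabla m\ne0$ almost everywhere, $\Gamma_S=0$ forces $V=0$, that is, $m=r$. For this case we use a second lottery, which accepts only a point $Z$ drawn from the law of $X$ given $Y=1$. When $m=r$, Lemma 2.1 shows that a mover's expected gain is $r(Z)-r(X)$. The computation in Theorem 4.1 then gives an improvement $v_0>0$ that depends only on $P$ and the cost. In any other model, its improvement is at least $-1$.

Choose $\gamma>0$ smaller than every positive $\Gamma_S$. Use the second lottery with probability $\gamma\varepsilon$ and the nudge otherwise. If $\Gamma_S>0$, then $I\ge\varepsilon(\Gamma_S-\gamma)-o(\varepsilon)$. If $\Gamma_S=0$, then $I\ge\gamma\varepsilon v_0-o(\varepsilon)$. Both are positive for small $\varepsilon$. □

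## 7 Related Work

The closest work is that of Miller, Milli, and Hardt (2019, 2020), from whom we take the causal framework and the definition of improvement. The best-response model is due to Hardt et al. (2016), and Kleinberg and Raghavan (2019) study incentives when the desirable actions are known. The reduction of Miller et al. applies to any causal model satisfying a manipulability condition, but it chooses the cost and uses negative answers. Theorem 5.1 constructs the models, and in exchange it covers every continuous cost of bounded reach and needs only one successful classifier. To our knowledge, it is the first lower bound on the number of bits of causal knowledge that incentive design requires. It is a worst-case statement and makes no claim about typical distributions.

Several papers acquire causal knowledge by deploying rules and observing the results (Shavit et al., 2020; Bechavod et al., 2021; Harris et al., 2022; Yan et al., 2023). Corollary 5.1 bounds from below the information that any such process must supply in the worst case.

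The usefulness of the label's causes is well known. Without confounding, it is optimal in a causal bandit to intervene on the parents of the reward (Lee and Bareinboim, 2018). Yan et al. (2023) show that the label's own structural function is an optimal score when noise is additive and all features are ancestors of the label. König et al. (2023), Góis et al. (2026), and Kühne et al. (2026) study recourse and prediction based on causal or invariant features. Theorem 4.1 is a version of this principle for binary classifiers with limited reach and arbitrary mechanisms. Its variance formula is an instance of the selection identity of Price (1970).

Li et al. (2026) seek recourse actions that work for every graph in a Markov equivalence class. They observe that none may exist when only one feature is actionable. Their goal is to change the decision, whereas ours is to change the label. Richens and Everitt (2024) recover a causal model from an agent's near-optimal policies under many distribution shifts. In our construction, a single classifier with any positive improvement already narrows the causes to a short list.

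The proofs borrow several standard devices. The checksums use one additive sharing per set, as in secret sharing for general access structures (Benaloh and Leichter, 1988). The family in Theorem 6.1 is a design in the sense of Nisan and Wigderson (1994), and the genericity argument for faithfulness follows Meek (1995). Lemma 2.1 is an elementary calculation with probabilities of causation (Tian and Pearl, 2000).
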